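# Learning Exceptions with Convex Rules: Convergence and Breakdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the exception-learning algorithm of Dimopoulos and Kakas when examples have $d$ numerical attributes and rule bodies are conjunctions of linear inequalities. For $d=2$ we prove that its error on correctly labelled random examples tends to zero, for every density and every measurable concept. For every $d\ge3$ this is false, even for a bounded density and a concept defined by two definite clauses.

Behind the failure is a sharp threshold. Let $d\ge3$, let the density be bounded with bounded support, and let the concept have a boundary of measure zero and probability strictly between 0 and 1. The error still tends to zero if an adversary inspects the $n$ examples, deletes $o(n)$ of them and adds $o(n^{2/d})$ arbitrary ones. But $O(n^{2/d})$ added examples, suitably labelled and placed far from the support, keep it bounded away from zero.

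## 1 Introduction

A learner that allows exceptions need not give up a rule when it meets a counterexample. It can keep the rule as a default and learn a second rule that overrides it. Dimopoulos and Kakas [10] developed this idea into the algorithm *NMLearn*, which covers the positive examples by their minimal rule, then covers the exceptions to that rule, and so on. They proved that it identifies a concept in the limit, provided in particular that the concept is a finite hierarchy of rules and exceptions. When the concept is not of this form, the algorithm may have to stop and enumerate examples.

With numerical attributes and linear inequalities, the minimal rule of a set of examples is their convex hull. The algorithm then never has to enumerate: it finds a hierarchy that fits any labelling of finitely many distinct points. Does it thereby learn every concept? And since it discards nothing, how many stray examples does it take to mislead it?

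We answer both questions for examples drawn from a density.

- In the plane every measurable concept is learned under every density (Theorem 5).
- For $d\ge3$, adding $o(n^{2/d})$ examples and deleting $o(n)$ is harmless, even when this is done after seeing the sample. Here we assume that the concept has a boundary of measure zero and that the density is bounded with a finite moment of order $d(d-2)$ (Theorem 9).
- The order $n^{2/d}$ is exact. For every bounded density with bounded support and every concept of probability strictly between 0 and 1, $O(n^{2/d})$ distant examples prevent learning (Theorem 11).
- A heavy tail can supply such examples with their correct labels. Hence for $d\ge3$ there is a bounded density under which a two-clause definite program is never learned (Theorem 12).

The reason for the exponent is geometric. A few distant examples can turn the rules into cylinders, and the algorithm then behaves as if one attribute were missing. The remaining $d-1$ attributes produce at most about $n^{2/d}$ levels, and a bounded number of distant examples per level is enough. The main work is to show that no other way of interfering is cheaper.

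The same recursion was studied earlier by Helmbold, Sloan and Warmuth [14] under the name of nested differences. Auer [2] gave a modified learner that tolerates malicious noise. Their guarantees concern targets that are themselves nested differences from a class of finite VC dimension, and neither assumption holds here. The problem of telling exceptions from noise in logic programs was raised in [18].

With convex hulls the recursion is the idea behind the nested cavity classifier of Inselberg and Avidan [15], which Mustafa and Yousef [16] assessed by simulation. Its one-class counterpart, convex hull peeling, was analysed by Dalal [8] and by Calder and Smart [7]. For breakdown properties of location estimates based on depth and peeling, see [11]. These works do not determine the limiting error or the breakdown threshold of the two-class procedure. Our proofs use Dalal's bound, the Macbeath region method of Bárány and Larman [4], and the combination of metric entropy with exponential bounds that Brunel [6] applied to a single random hull.

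Section 2 fixes the model and lists the known results that we need. Section 3 describes the algorithm and Section 4 proves the theorems. Section 5 discusses stray examples that lie inside the support.

## 2 Convex Rules and Random Examples

An example is a point of $\mathbb R^d$, $d\ge2$, labelled $+$ or $-$. We identify the body of a rule with the set of points satisfying it. We write $|\cdot|$ for volume and $\#$ for cardinality. The letters $C,c$ denote positive constants, which depend only on $d$ unless we say otherwise.

**Definition 1.** *(Convex hierarchy)* A convex hierarchy of depth $T$ is a sequence of polytopes $H_1\supseteq\dots\supseteq H_T$. Rule $i$ has body $H_i$, overrides all earlier rules, and concludes $\sigma_i$, where $\sigma_i=+$ for odd $i$ and $\sigma_i=-$ for even $i$. Putting $H_0=\mathbb R^d$ and $H_{T+1}=\emptyset$, the hierarchy gives the label $\sigma_i$ to the *layer* $H_i\setminus H_{i+1}$.

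**Definition 2.** *(Error)* Let $\mu$ be a distribution with density $f$, and let the concept be a measurable set $A$. The *random examples* are $n$ independent points from $\mu$, labelled $+$ exactly when they lie in $A$. The input may be edited by deleting some of them and adding at most $m=m(n)$ examples with arbitrary labels, keeping all input points distinct. We write $L_n$ for the expected $\mu$-measure of the set on which the learned hierarchy disagrees with $A$.

For a compact convex set $K$ and $x\in K$, the *Macbeath regions* are
$$M(x,\lambda)=x+\lambda\big((K-x)\cap(x-K)\big),\qquad 0<\lambda\le1 .$$
They are convex, symmetric about $x$, and contained in $K$. We put $u(x)=|M(x,1)|$.

We use the following known results.

**(F1)** [8] The convex layers of a finite set $S$ are $K_1=\operatorname{conv}S$ and $K_{j+1}=\operatorname{conv}(S\cap\operatorname{int}K_j)$. For $N$ uniform points in a ball of $\mathbb R^d$, the expected number of nonempty layers is at most $CN^{2/(d+1)}$.

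**(F2)** [3, 4] For a convex body $K\subset\mathbb R^{d-1}$ and $t>0$,
$$|\{x\in K:u(x)\le t\}|\le C\,t^{2/d}|K|^{1-2/d}.$$

**(F3)** [5] For $d\ge3$ and $\varepsilon\le1$, the compact convex subsets of a fixed $(d-1)$-dimensional cube have an $\varepsilon$-net in the Hausdorff metric of size at most $\exp(C\varepsilon^{-(d-2)/2})$.

**(F4)** [17] For a distribution with a density, empirical frequencies converge to probabilities uniformly over convex sets, almost surely.

**(F5)** [1] There are at most $C^N$ non-crossing straight-line graphs on $N$ points in general position in the plane.

**(F6)** [13] Let $\xi_1,\dots,\xi_N$ be independent. Let $F_x\ge1$ be a bounded measurable family of random variables, where $F_x$ depends only on $(\xi_j)_{j\in J_x}$. If $\nu$ is a finite measure with $\nu\{x:j\in J_x\}\le1$ for every $j$, then
$$\mathbb E\exp\int\log F_x\,d\nu\le\exp\int\log\mathbb EF_x\,d\nu .$$
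This integral form of Finner's inequality has the same proof as the finite one: integrate out the $\xi_j$ one at a time, applying Hölder's inequality at each step.

## 3 The Algorithm with Convex Rules

When minimal rules are convex hulls, *NMLearn* computes
$$H_{i+1}=\operatorname{conv}\{\text{input examples in }H_i\text{ with label }\sigma_{i+1}\},\qquad i=0,1,\dots,$$
and stops when this set is empty.

*Example 1.* Consider the definite program
$$p(x)\leftarrow x_1>0,\ x_d>0\qquad\qquad p(x)\leftarrow x_1<0,\ x_d<0$$
with $d=2$. Inside the open diamond $|x_1|+|x_2|<1$, the positive points and the negative points both have the whole diamond as their convex hull. By induction, every body in a hierarchy for $p$ would contain the diamond. So no finite convex hierarchy defines $p$, and the convergence theorem of [10] does not apply. □

On finite inputs this difficulty does not arise.

**Proposition 3.** *Each input example is a vertex of at most one $H_i$. The algorithm terminates and classifies its input correctly.*

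*Proof.* A vertex of $H_i$ has label $\sigma_i$. Since $H_{i+1}$ is the hull of other points of $H_i$, it does not contain that vertex. This gives the first claim and termination. An example in $H_i\setminus H_{i+1}$ cannot have label $\sigma_{i+1}$, so it has label $\sigma_i$. □

**Proposition 4.** *Let $X\sim\mu$. For all $R,B\ge1$, however the input is edited,*
$$\mathbb ET\le m+n\,\mathbb P\big(\|X\|>R\text{ or }f(X)>B\big)+C(nBR^d)^{2/(d+1)} .$$

*Proof.* Let $S$ consist of the random examples with $\|x\|\le R$ and $f(x)\le B$. By Proposition 3, the first two terms account for the hulls that have a vertex outside $S$. The set $S$ is almost surely in general position, so each remaining hull lies in the interior of the preceding one. By induction, the $j$th remaining hull lies in the $j$th convex layer of any finite superset of $S$.

Replace the random examples outside $S$ by uniform points of the ball of radius $R$. This gives $n$ independent points with density at most $CB$. By rejection sampling they can be embedded among $\lceil CnBR^d\rceil$ uniform points of the ball, except with probability $e^{-cn}$. Now apply (F1). □

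## 4 Properties of the Algorithm

### 4.1 Two attributes

**Theorem 5.** *Let $d=2$. For every density and every measurable concept, $L_n\to0$. This remains true if $o(n)$ examples in general position, fixed before the sample is drawn, are added to the input.*

*Proof.* We begin with a leave-one-out argument as in [12]. Draw one more random example $x$, and let $x\in H_i\setminus H_{i+1}$. If $x$ is misclassified, its label is $\sigma_{i+1}$. Including it in the input then leaves $H_1,\dots,H_i$ unchanged and makes it a vertex of the new $H_{i+1}$. By symmetry, $L_n$ is at most the expected fraction of $n+1$ random examples that are vertices. So it suffices to show that the total number of vertices is $o(n)$ in probability.

*One triangle.* Let $N$ be the number of extreme points of a homogeneous Poisson sample of mean size $\lambda$ in a triangle. We claim that
$$\mathbb E\,2^{N/12}\le1+\lambda. \tag{1}$$
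The triangle is the union of three parallelograms, each spanned by a corner and the midpoints of the three sides. An extreme point in such a parallelogram is maximal there in one of its four coordinatewise orders. Among $j$ uniform points, the number of maxima in one order is a sum of independent indicators with means $1,\frac12,\dots,\frac1j$. The expectation of 2 raised to this number is $j+1$. Hölder's inequality with twelve factors gives (1).

*Good squares.* Fix $0<\eta<1/2$, and put $f^+=f1_A$ and $f^-=f-f^+$. Call a square $Q$ good if, for some label $\sigma$, the mean $a$ of $f^\sigma$ on $Q$ is positive and
$$\int_Q\big(|f^\sigma-a|+f^{-\sigma}\big)\le\eta q,\qquad q=a|Q|.$$
By Lebesgue's differentiation theorem, a sufficiently fine grid has finitely many good squares of total probability at least $1-\eta$. We choose its lines to avoid all added examples. Since $\sum q\le1$, it suffices to show that, with probability tending to one, a good square contains at most $C\eta\log(1/\eta)qn$ vertices. We treat $\sigma=+$; the other case is the same with parities exchanged.

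Let $\Gamma$ be the graph formed by those edges of the polygons $H_2,H_4,\dots$ that meet $Q$. It is a non-crossing graph on the negative examples. Each polygon has at most eight edges crossing $\partial Q$, so $\Gamma$ has at most $16T$ vertices outside $Q$. Choose $0<\beta\le\eta q$ so small that $\sum_{j\le\beta n}\binom{2n}{j}\le e^{\eta qn}$. Proposition 4, with $R$ and $B$ large, gives $\mathbb ET=o(n)$. Hence, with probability tending to one, $16T\le\beta n$ and

$(*)$ there are at most $2n$ negative examples, of which at most $2\eta qn$ lie in $Q$.

In that event $\Gamma$ belongs to the family $\mathcal G$ of non-crossing graphs on the negative examples in $Q$ together with at most $\beta n$ others. By (F5), $\#\mathcal G\le e^{C\eta qn}$. For each $G\in\mathcal G$, fix a division of $Q$ into at most $k=\lceil C\eta qn\rceil$ triangles whose interiors miss $G$. All these choices depend only on the negative examples.

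*A union bound.* Suppose for now that the number of random examples is Poisson with mean $n$, so that the two classes are independent. Condition on negative examples satisfying $(*)$. Keep each positive random example $x\in Q$ with probability $\min(1,a/f^+(x))$, and call the result $\Pi$. At most $2\eta qn$ examples are dropped, except with exponentially small probability.

The process $\Pi$ has intensity $n\min(f^+,a)$. Its likelihood ratio with respect to the process of intensity $na$ is at most $e^{\eta qn}$. Let $V(G)$ be the sum, over the triangles $\Delta$ chosen for $G$, of the number of extreme points of $\Pi\cap\Delta$. By (1) and concavity of the logarithm,
$$\mathbb E\,2^{V(G)/12}\le e^{\eta qn}\prod_\Delta(1+na|\Delta|)\le e^{\eta qn}(1+qn/k)^k .$$
Markov's inequality and a union bound give $V(G)\le C\eta\log(1/\eta)qn$ for all $G\in\mathcal G$, except with exponentially small probability. Conditioning on exactly $n$ random examples multiplies the exceptional probabilities by $O(\sqrt n)$, so they still tend to zero.

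Finally, let $x\in\Pi$ be a vertex of $H_{i+1}$, with $i$ even. Almost surely $x$ is interior to a triangle $\Delta$ chosen for $\Gamma$. The interior of $\Delta$ misses $\partial H_i$, so $\Delta\subseteq H_i$ and $\Pi\cap\Delta\subseteq H_{i+1}$. Thus $x$ is extreme in $\Pi\cap\Delta$ and is counted by $V(\Gamma)$. The negative, dropped and added examples in $Q$ contribute at most $4\eta qn+o(n)$ further vertices. □

### 4.2 What the algorithm tolerates

From now on $d\ge3$. In a region where all examples are positive, a negative rule has no vertex. We first show that a body without vertices is filled unusually well by the random points inside it.

Let $Z$ be a unit cube, and write $sZ$ for the concentric cube with $s$ times its side. Call a compact convex set $K\subseteq3Z$ *ruled* if it is the convex hull of $K\cap\partial(3Z)$.

**Lemma 6.** *If $K$ is ruled, then $|\{x\in Z\cap K:u(x)\le t\}|\le Ct^{2/d}$ for all $t>0$.*

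*Proof.* A point $x\in Z\cap K$ is a convex combination of at most $d+1$ points of $K\cap\partial(3Z)$. One of them, $y$, has weight at least $1/(d+1)$. Therefore both points $x\pm(y-x)/(d+1)$ lie in $K$. Also $|y_j-x_j|\ge1$ for some coordinate $j$.

Let $u_j(x)$ be the $(d-1)$-dimensional volume of the Macbeath region of $x$ in the slice $K\cap\{z:z_j=x_j\}$. The set $M(x,1)$ contains the double cone over that region with the two points above as apexes. Hence $u(x)\ge c\,u_j(x)$. Apply (F2) to each slice, integrate over the slices, and sum over $j$. □

**Lemma 7.** *For every convex body $K$ and every point $z$,*
$$\int_{\operatorname{int}K}\frac{1[z\in M(x,1/2)]}{u(x)}\,dx\le(3/2)^d .$$

*Proof.* If $z\in M(x,1/2)$, then $2z-x$ and $3x-2z$ lie in $K$. The first fact gives $x\in M(z,1)$. By the second, $\frac23M(z,1)+\frac13(3x-2z)$ is a subset of $K$ symmetric about $x$, so $u(x)\ge(2/3)^du(z)$. The integrand is thus at most $(3/2)^d/u(z)$, and it vanishes outside a set of volume $u(z)$. □

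The next lemma holds for all ruled sets at once. This is what will allow the input to be edited after it is seen.

**Lemma 8.** *Let $\Pi$ be a Poisson process of intensity $k\ge1$ on $3Z$. With probability at least $1-\exp(-k^{1-2/d})$, every ruled $K$ and every closed convex $H$ satisfy*
$$|(Z\cap K)\setminus H|\le Ck^{-2/d}+\frac Ck\,\#\big(\Pi\cap(K\setminus H)\big).$$

*Proof.* Put $\varepsilon=k^{-2/d}$, so that $\varepsilon^{-(d-2)/2}=k\varepsilon$. On each facet of $3Z$ choose the empty set or a member of the net from (F3), and take the convex hull of the choices. This gives a family $\mathcal N$ of at most $e^{Ck\varepsilon}$ ruled sets, and every nonempty ruled set is within Hausdorff distance $\varepsilon$ of one of them.

Fix $K'\in\mathcal N$. In this proof $M$ and $u$ refer to $K'$. Let $U=\{x\in Z\cap K':u(x)\ge1/k\}$ and $\beta=3^{-d}/8$. Call $x\in U$ *poor* if some open half-space with $x$ on its boundary contains fewer than $\beta ku(x)$ points of $\Pi\cap M(x,1/3)$.

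The number of points in $M(x,1/3)$ is Poisson with mean $8\beta ku(x)$, and each such half-space contains half of its volume. The Poisson tail bound and the Vapnik–Chervonenkis inequality for half-spaces [9] therefore give
$$\mathbb P(x\text{ is poor})\le Ce^{-2\theta ku(x)}$$
for some $\theta=\theta(d)>0$.

For $x\in U$, the symmetric set $M(x,1)\subseteq 3Z$ has volume at least $1/k$, so it contains a ball of radius $c/k$ about $x$. We can therefore divide $3Z$ into finitely many cells so small that a cell meeting $M(x,1/3)$ lies in $M(x,1/2)$. Apply (F6) to the restrictions of $\Pi$ to these cells, with
$$F_x=\exp\big(\theta ku(x)\,1[x\text{ is poor}]\big),\qquad d\nu=(2/3)^d\,\frac{dx}{u(x)}\ \text{ on }U .$$
Lemma 7 verifies its hypothesis. If $W$ is the set of poor points, we obtain
$$\mathbb E\,e^{ck|W|}\le\exp\Big(Ck\int_Ue^{-\theta ku(x)}dx\Big)\le e^{Ck\varepsilon}.$$
The last step follows from Lemma 6, which bounds the integral by $C\int_0^\infty\theta ke^{-\theta kt}t^{2/d}dt$. By Markov's inequality and a union bound, with probability at least $1-e^{-k\varepsilon}$ we have $|W|\le C\varepsilon$ for every $K'\in\mathcal N$.

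Assume this event. Given $K$ and $H$, choose $K'\in\mathcal N$ within distance $\varepsilon$ of $K$. Remove from $(Z\cap K)\setminus H$ the points within distance $2\varepsilon$ of $\partial K'$, the points of $K'$ with $u(x)<1/k$, and the poor points. The volume removed is at most $C\varepsilon$.

A remaining point $x$ lies in $K'$ at distance more than $2\varepsilon$ from its boundary. Each point of $M(x,1/2)$ is the midpoint of $x$ and a point of $K'$, so it lies at distance more than $\varepsilon$ from that boundary and hence belongs to $K$. Since $x\notin H$, some open half-space with $x$ on its boundary misses $H$. As $x$ is not poor,
$$1\le\sum_{z\in\Pi\cap(K\setminus H)}\frac{1[z\in M(x,1/2)]}{\beta ku(x)} .$$
Integrate over the remaining points and apply Lemma 7. □

**Theorem 9.** *Let $d\ge3$ and $|\partial A|=0$. Suppose that $o(n)$ examples are deleted and $m=o(n^{2/d})$ are added, in a way that may depend on the sample.*

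*(i) For any density, if $\mathbb ET=o(n^{2/d})$ then $L_n\to0$.*

*(ii) If $f$ is bounded and $\mathbb E\|X\|^{d(d-2)}<\infty$, then $L_n\to0$.*

*Proof.* For (ii), apply Proposition 4 with $B\ge\sup f$ and $R=\delta n^{1/d^2}$. The moment assumption makes its second term $o(n^{2/d})$. Its third term is $CB^{2/(d+1)}\delta^{2d/(d+1)}n^{2/d}$. As $\delta>0$ is arbitrary, $\mathbb ET=o(n^{2/d})$. So it suffices to prove (i).

Fix $\eta>0$. Call a cube $Q$ good if $5Q$ lies in $A$ or in its complement, the mean $a$ of $f$ on $Q$ is positive, and
$$\int_{3Q}|f-a|\le\eta\,\mu(Q).$$
By Lebesgue's differentiation theorem and $|\partial A|=0$, a sufficiently fine grid has finitely many good cubes of total probability at least $1-\eta$. Fix one of them, and let $\sigma$ be its label.

Couple the sample with a Poisson process of intensity $nf$, by taking both from one independent sequence. Thin that process to intensity $n\min(f,a)$ on $3Q$, and add an independent process of intensity $n(a-f)_+$. The result $\Pi$ has intensity $na$ on $3Q$. Let $Y$ count the points of $\Pi$ that are not undeleted random examples. Then
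$$\mathbb EY\le n\eta\mu(Q)+o(n). \tag{2}$$

Let $g$ be the least integer with $2^{-dg}\le n^{-2/d}$. There are polynomially many dyadic subcubes $Z$ of $Q$ of generation at most $g$, and for each of them $na|Z|$ is at least of order $n^{1-2/d}$. So, with probability tending to one, the rescaled conclusion of Lemma 8 holds in all of them. Assume that it does.

The misclassified part of $Q$ lies in the layers $\Lambda_i=H_i\setminus H_{i+1}$ with $\sigma_i\ne\sigma$. Fix such an $i$, and let $v_i$ be the number of vertices of $H_i$ in $5Q$. These vertices must be added examples, so $\sum v_i\le m$. By Proposition 3, every point of $\Pi\cap\Lambda_i$ is counted by $Y$.

Starting with $Q$, subdivide a cube $Z$ whenever $5Z$ contains a vertex of $H_i$, stopping at generation $g$. Each generation has at most $C(1+v_i)$ cubes. In particular, those of generation $g$ have total volume at most $C(1+v_i)n^{-2/d}|Q|$. For every other undivided cube $Z$, the set $H_i\cap3Z$ has no extreme point in the interior of $3Z$, so it is ruled. Lemma 8 gives
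$$|Z\cap\Lambda_i|\le C|Z|^{1-2/d}(na)^{-2/d}+\frac C{na}\,\#(\Pi\cap3Z\cap\Lambda_i). \tag{3}$$

Since $d\ge3$, the first terms of (3) sum over the generations as a geometric series. For the second terms, note that the cubes $3Z$ have bounded overlap. Indeed, if $Z\ne Q$ has side $s$, then every point of $3Z$ is at sup-norm distance between $s$ and $10s$ from the vertex set of $H_i$. Summing (3) over $Z$ and then over the disjoint layers, we find that the misclassified volume in $Q$ is at most
$$C_Q\,(T+1+m)\,n^{-2/d}+\frac{CY}{na},$$
where $C_Q$ does not depend on $n$.

Every measurable $E\subseteq Q$ satisfies $\mu(E)\le a|E|+\eta\mu(Q)$. By (2), the expected error within $Q$ is therefore at most $C\eta\mu(Q)+o(1)$. Summing over the good cubes gives $\limsup L_n\le C\eta$, and $\eta$ is arbitrary. □

### 4.3 How the algorithm breaks down

We now show how distant examples hide an attribute. Call $x_d$ the height of $x$, let $\pi$ be the projection that forgets it, and let $D$ be the closed unit ball of $\mathbb R^{d-1}$. Let $g^+$ and $g^-$ be the projections of the densities $f1_A$ and $f-f1_A$, and let $\omega$ be the measure with density $\min(g^+,g^-)$. A classifier that ignores the height above a set $E\subseteq\mathbb R^{d-1}$ has error at least $\omega(E)$.

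A finite set of examples is a *$J$-ladder* if it projects into $\frac12D$, lies outside the slab $|x_d|\le1$, and has the following property. For each integer $j$ with $J\le j<3J$, it contains examples of both labels with height in $[10^j,10^{j+1}]$, and examples of both labels with height in $[-10^{j+1},-10^j]$. A $J$-ladder needs only $8J$ examples.

**Lemma 10.** *Let $d\ge3$, and let $f$ be bounded and supported in $\rho D\times[-1,1]$, where $\rho\ge1$. Suppose that every closed half-space meeting $D$ has $\omega$-measure at least $\alpha>0$. There is a constant $C_f$ such that adding any $J$-ladder with $J\ge C_fn^{2/d}$ gives $L_n\ge\alpha/2-o(1)$, uniformly over such ladders.*

*Proof.* Run the algorithm in $\mathbb R^{d-1}$ on the projections of the random examples alone. Call the result $G_0\supseteq G_1\supseteq\cdots$, and let $\tau$ be the last index with $G_\tau\supseteq D$. The projected density is bounded with bounded support. By Proposition 4 in dimension $d-1$ and Markov's inequality, $\tau\le J$ with probability at least $1/2$ when $C_f$ is large.

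Put $s=n^{-(d+1)}$. By a union bound, with probability tending to one, no projected example is within distance $s$ of a hyperplane spanned by $d-1$ others. Assume both events. We prove by induction that for $i\le\tau$ the actual hierarchy satisfies:

(a) $\pi(H_i)\subseteq G_i$;

(b) $H_i$ contains every point of the slab whose projection lies in $G_i$ at distance at least $s$ from $\partial G_i$, and every random example whose projection lies in $G_i$;

(c) $H_i$ contains every ladder example with $|x_d|\le10^{3J-2i}$.

These are trivial for $i=0$. Suppose they hold for $i-1$. The random examples in $H_{i-1}$ are then exactly those that project into $G_{i-1}$. The ladder projects into $D\subseteq G_i$, so (a) follows. It also follows that above each point of $G_i$ there is a point of $H_i$ in the slab.

Put $h=10^{3J-2i+1}$. By (c) for $i-1$, the hull $H_i$ contains ladder examples $t^+$ and $t^-$ of label $\sigma_i$, with heights at least $h$ and at most $-h$. Suppose that $y\in G_i$, that $1/h\le\gamma\le1/2$, and that both points
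$$w^\pm=y+\frac\gamma{1-\gamma}\big(y-\pi(t^\pm)\big)$$
lie in $G_i$. Since $y=(1-\gamma)w^\pm+\gamma\pi(t^\pm)$, convexity gives
$$\{y\}\times[-(\gamma h-1),\ \gamma h-1]\subseteq H_i. \tag{4}$$

For $y\in\frac12D$ take $\gamma=1/3$. Then $w^\pm\in D$ and $\gamma h-1\ge h/10$, which proves (c). For $y$ at distance at least $s$ from $\partial G_i$ take $\gamma=s/(4\rho)$. Then $\|w^\pm-y\|\le s$, and $\gamma h\ge2$ for large $n$ because $h\ge10^J$. This proves the first part of (b). Any other random example above $G_i$ projects to a vertex of $G_i$. It is then one of the examples that generate $H_i$, so (b) holds.

By (a) and (b), the label of a point of the slab above the complement of $G_\tau$ depends only on its projection. The only possible exceptions project within distance $s$ of some $\partial G_i$, and they have probability $O(ns)=o(1)$. The error is therefore at least $\omega(\mathbb R^{d-1}\setminus G_\tau)-o(1)$.

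Since $G_{\tau+1}$ does not contain $D$, it misses a closed half-space that meets $D$. Hence $\omega(\mathbb R^{d-1}\setminus G_{\tau+1})\ge\alpha$. The set $G_\tau\setminus G_{\tau+1}$ contains no projected example of label $\sigma_{\tau+1}$, so its $\omega$-measure tends to zero by (F4) applied to that class. Thus the error is at least $\alpha-o(1)$ with probability at least $1/2-o(1)$. □

**Theorem 11.** *Let $d\ge3$, let $f$ be bounded with bounded support, and let $0<\mu(A)<1$. There are sets of $O(n^{2/d})$ examples, fixed before the sample is drawn, whose addition gives $\liminf L_n>0$.*

*Proof.* Put $f^+=f1_A$ and $f^-=f-f^+$. The function $v\mapsto\int f^+(x)f^-(x+v)\,dx$ has integral $\mu(A)(1-\mu(A))>0$, so it is positive for some $v\ne0$. The algorithm commutes with invertible affine maps, and we may take $v$ to be vertical. By Fubini's theorem, $\omega\ne0$.

Since $\omega$ has a density, the convex hull of its support contains a closed ball in its interior. Translate and rescale so that this ball is $D$ and the support of $f$ lies in the slab. Every closed half-space meeting $D$ contains one that touches $D$ from outside. Each of the latter has positive $\omega$-measure, and by continuity and compactness these measures have a positive minimum. Apply Lemma 10 to a ladder of $8\lceil C_fn^{2/d}\rceil$ examples. □

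The examples added in Theorem 11 need not be correctly labelled. For the program of Example 1 they can be, and the distribution itself can produce them.

**Theorem 12.** *For every $d\ge3$ there is a bounded density for which the concept $A=\{x:x_1x_d>0\}$ has $\liminf L_n>0$, with no examples added, deleted or mislabelled.*

*Proof.* Let $\mu$ be the equal mixture of two distributions. The first is uniform on $2D\times[-1,1]$. Its measure $\omega$ is half of the uniform distribution on $2D$, so Lemma 10 applies to it with some $\alpha>0$. Under the second, $\pi(X)$ is uniform on $\frac12D$ and, independently, $X_d=\pm10^{Y}$, with a fair sign and $\mathbb P(Y>y)=y^{-1/10}$ for $y\ge1$. Both densities are bounded.

Put $J=\lceil n^{3/4}\rceil$. In either vertical direction, the sign of $x_1$ gives the two labels equal probability. So each of the $8J$ requirements for a ladder is met by a given example with probability at least $cJ^{-11/10}$. Since $nJ^{-11/10}$ is of order $n^{7/40}$, the examples from the second distribution form a $J$-ladder with probability tending to one.

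With probability tending to one, at least $n/3$ examples come from the first distribution. Condition on their number and on the ladder. As $3/4>2/d$, Lemma 10 gives $\liminf L_n\ge\alpha/4$. □

## 5 Further Discussion

Theorems 9 and 11 concern two different kinds of faulty input, and the algorithm treats them very differently. Any vanishing fraction of the examples may be missing. Added examples, however, can become vertices of rules, and through these rules they influence the classification of distant regions. Under the assumptions of Theorem 9(ii), relabelling $o(n^{2/d})$ examples is also harmless, since it amounts to deleting and adding them.

Theorem 9(i) gives the depth a further meaning. Dimopoulos and Kakas show that their algorithm finds a single hierarchy of minimum depth. For convex rules and concepts with a boundary of measure zero, an expected depth of $o(n^{2/d})$ on the unedited sample guarantees that this hierarchy generalizes, whatever the density.

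A ladder lies far from the data, so one might try to protect the algorithm by rejecting distant examples. With four or more attributes this does not restore tolerance of $o(n)$ added examples.

**Proposition 13.** *Let $d\ge4$. There is a convex body such that, under its uniform distribution and with every point positive, adding $O(n^{3/4})$ suitably labelled examples inside the body gives $\liminf L_n>0$.*

*Proof.* Write $x=(y,z,w)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^{d-4}$ and put $N(x)=\|y\|_2+\|z\|_2+\|w\|_1$. The body is $\{N\le1\}$. Let $k=\lceil\sqrt n\rceil$, $\ell=\lceil5\sqrt k\rceil$ and $r_j=1-j/(2k)$.

For $1\le j\le k$, add with label $\sigma_j$ the vertices of a regular $\ell$-gon of radius $r_j$ centred at the origin in each of the two planes, and the points at distance $r_j$ on the remaining axes. This uses $O(n^{3/4})$ examples. The hull $P_j$ of those at level $j$ satisfies
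$$\{N\le r_j-1/(4k)\}\subseteq P_j\subseteq\{N\le r_j\},$$
because $1-\cos(\pi/\ell)\le1/(4k)$. Induction gives $H_j\supseteq P_j$. For even $j$ we have $H_j=P_j$, since all negative examples are added ones and those of earlier levels have already served as vertices.

Consider the points with $r_{j+1}<N(x)<r_j-1/(4k)$ for some even $j<k$. They fill a constant fraction of the body, and each lies in the corresponding $H_j$. For such an $x$, choose a linear function $\varphi\le N$ with $\varphi(x)=N(x)$. The cap $\{N\le r_j,\ \varphi\ge N(x)\}$ contains no added positive example. If it contains no random example either, then $x\notin H_{j+1}$ and $x$ is misclassified.

On this cap $N$ lies in an interval of length $1/(2k)$, and $N-\varphi\le1/(2k)$. Given $\|y\|_2$ and $\|z\|_2$, the second inequality confines each of $y$ and $z$ to an arc of length $O(k^{-1/2})$. So the cap has volume $O(k^{-2})=O(1/n)$, and it is empty with probability bounded away from zero. □

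## 6 Conclusions and Further Work

We have studied learning by exceptions with convex rules, without assuming that the target is a finite hierarchy. With two attributes the algorithm learns every measurable concept under every density. With three or more it does not. For bounded densities with bounded support, and nontrivial concepts with a boundary of measure zero, the number of added examples needed to defeat it is then exactly of order $n^{2/d}$.

Three questions remain. We have not determined the threshold when added examples must lie in the support, and for $d=3$ we do not know whether $o(n)$ such examples can do harm. Theorem 12 shows that Theorem 9(ii) needs some assumption on the tails, but we do not claim that its moment condition is the best possible. Finally, Theorem 5 requires the added examples to be fixed in advance, and we do not know whether it survives $o(n)$ examples chosen after the sample is seen.
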